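# WHEN WITHIN-SAMPLE DISTANCES SUFFICE: A LEE–YANG CRITERION FOR REGULAR DENSITIES

Claude

*Autonomous unpublished manuscript*

We ask when the law of the Euclidean distance between two independent observations from $G$ determines $G$, up to isometry, among all distributions on $\mathbb R^k$, $k\ge2$. It does so whenever $G$ is a Lee–Yang law, that is, spherically symmetric and sub-Gaussian with a radial characteristic function having only real zeros. This condition is also necessary for regular densities: those that lie within constant factors of a rapidly decreasing radial function, are Lipschitz at its center and have a finite moment $E\exp|\mathbf Y|^a$ for some $a>1$. Regular densities need not have any symmetry. We also show that a nonsingular normal law is determined iff its covariance is a multiple of the identity, and that the density proportional to $\exp(-|x|^\alpha)$ is determined iff $\alpha$ is an even integer.

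*AMS subject classification.* Primary 62H05; secondary 60E10.

*Key words and phrases.* Characterization, interpoint distances, Lee–Yang property, phase retrieval.

**1. Introduction.** Interpoint distances turn a question about multivariate samples into a question about univariate ones. Maa, Pearl and Bartoszyński (1996) justified this step by proving, under mild conditions, that $F=G$ as soon as the two within-sample distance laws and the between-sample distance law all agree. Betken, Marjanovic and Proksch (2025) extended the result to other distance functions. Remark 3 of the 1996 paper points out that no equality can be omitted in general. Nevertheless, within-sample distances are used on their own, as in Atkinson, Brown and Thompson (1989), and they are the only distances available when two samples have no common frame of reference. One would like to know for which distributions they are enough.

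This question is Problem 2.1 of Boutin, King and Walther (2021), who proved uniqueness for generic mixtures of standard normals within the family of such mixtures. Other answers also restrict the competing distributions. Boutin and Kemper (2004) treated generic finite configurations, while O'Hara (2017) and Mémoli and Needham (2018) characterized balls and spheres among uniform distributions on suitable manifolds. In the opposite direction, Mallows and Clark (1970) found two noncongruent convex polygons with the same chord lengths in law, and hence the same distance law. Stuhrmann (1970) observed that rotating the spherical harmonic components of a density separately leaves its scattering curve unchanged. On the line the question is one of phase retrieval, where Cramér's (1936) theorem covers the normal law and the ambiguity caused by nonreal zeros is classical [Walther (1963)].

Here the competitor is an arbitrary distribution on $\mathbb R^k$. Section 2 shows that Lee–Yang laws are determined (Theorem 1) and that, for $k\ge2$, no other regular density is (Theorem 2). Nonspherical normal laws are not regular, and Theorem 3 settles the nonsingular ones by a separate construction. Section 3 gives examples and consequences for testing and simulation.

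**2. Main result.** Throughout, $k\ge2$, and $\mathbf X_1,\mathbf X_2,\ldots$ and $\mathbf Y_1,\mathbf Y_2,\ldots$ are independent iid sequences from distributions $F$ and $G$ on $\mathbb R^k$. Two distributions are *congruent* if an isometry carries one to the other. We call $F$ a *twin* of $G$ if it is not congruent to $G$ and

$$|\mathbf X_1-\mathbf X_2|=_{\mathscr L}|\mathbf Y_1-\mathbf Y_2|. \tag{1}$$

We call $G$ *determined* if it has no twin.

Write $\hat F(\xi)=\int e^{i\langle\xi,x\rangle}\,dF(x)$, let $\omega$ be the uniform distribution on the unit sphere, and put

$$N_F(r)=\int|\hat F(r\theta)|^2\,d\omega(\theta).$$

Then $N_F(|\xi|)$ is the characteristic function of $|\mathbf X_1-\mathbf X_2|$ times an independent uniform direction. Hence (1) holds iff $N_F=N_G$.

We call $G$ a *Lee–Yang law* if, after a translation, $\hat G(\xi)=\psi(|\xi|)$ with

$$\psi(z)=e^{-cz^2}\prod_j\Big(1-\frac{z^2}{r_j^2}\Big),\qquad c\ge0,\quad r_j>0,\quad \sum_j r_j^{-2}<\infty. \tag{2}$$

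The product may be empty. We use the following result of Gol'dberg and Ostrovskii, in the form given by Newman and Wu (2019), Propositions 13 and 14.

(GO) *If a symmetric real random variable $Z$ satisfies $E\exp(b|Z|^a)<\infty$ for some $b>0$ and $a>1$, and its characteristic function has only real zeros, then that function has the form* (2).

THEOREM 1. *If $G$ is a Lee–Yang law and $F$ is any distribution on $\mathbb R^k$ satisfying* (1), *then $F$ is a translate of $G$.*

PROOF. Center $G$ and put $\kappa=c+\sum r_j^{-2}$. Since $|\psi(z)|\le e^{\kappa|z|^2}$, the vector $\mathbf Y_1$ is sub-Gaussian. By (1) so is $\mathbf X_1-\mathbf X_2$, and by Fubini's theorem so is $\mathbf X_1$. Thus $\varphi_\theta(z)=Ee^{iz\langle\theta,\mathbf X_1\rangle}$ is entire of order at most 2, uniformly in $\theta$. For a Borel subset $A$ of the sphere let

$$\Phi_A(z)=\int_A\varphi_\theta(z)\varphi_\theta(-z)\,d\omega(\theta).$$

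By (1) and analytic continuation, $\Phi_A+\Phi_{A^c}=\psi^2$. The integrand is nonnegative when $z$ is real or imaginary, so

$$0\le\Phi_A\le\psi^2\quad\text{on both axes.} \tag{3}$$

All zeros of $\psi$ are real, so (3) shows that $\Phi_A/\psi^2$ is entire. It is even, and it has order at most 2 because it is an entire quotient of two such functions. We can therefore write it as $B(z^2)$, where $B$ is entire of order at most 1 and $0\le B\le1$ on the real line.

We show that $B$ is constant, by an argument modeled on the proof of Hardy's (1933) uncertainty principle. Let $z=x+iy$ with $|x|\le|y|$. As $\Phi_A$ is the Fourier transform of a positive measure,

$$|\Phi_A(z)|\le\Phi_A(iy)\le\psi(iy)^2.$$

Moreover,

$$|1-z^2/r_j^2|\ge1+(y^2-x^2)/r_j^2\ge(1+y^2/r_j^2)\,e^{-x^2/r_j^2},$$

so $|\psi(z)|\ge\psi(iy)e^{-\kappa x^2}$. Hence $|B(z^2)|\le e^{2\kappa x^2}$.

Fix $0<\varepsilon<1$. The last bound gives $|B(u)e^{i\kappa\varepsilon u}|\le1$ on the ray $u=(\varepsilon+i)^2y^2$, $y\ge0$, and the same holds on the real line. The ray cuts the upper half-plane into two sectors of opening less than $\pi$. By the Phragmén–Lindelöf theorem the bound holds in both. Letting $\varepsilon\downarrow0$ and reflecting, we get $|B|\le1$ everywhere. Thus $B\equiv B(0)=\omega(A)$.

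Since $A$ is arbitrary and the integrand is continuous in $\theta$, we have $\varphi_\theta(z)\varphi_\theta(-z)=\psi(z)^2$ for every $\theta$. In particular $|\varphi_\theta|=|\psi|$ on the real line, so $q=\varphi_\theta/\psi$ is entire of order at most 2. It satisfies $q(0)=1$ and $q(z)q(-z)=1$. By Hadamard's theorem,

$$q(z)=e^{q'(0)z}=e^{iz\langle\theta,E\mathbf X_1\rangle}.$$

Therefore $F$ is $G$ translated by $E\mathbf X_1$. □

For a converse we must change a density while preserving both $N$ and positivity. Call a bounded nonincreasing function $\eta:[0,\infty)\to[0,\infty)$, positive near 0, an *envelope* if for every $\lambda>0$ there is a $C_\lambda$ such that

$$\eta(\rho+s)\le C_\lambda e^{-\lambda s}\eta(\rho),\qquad \rho,s\ge0. \tag{4}$$

A density $g$ is *regular* if, for some choice of origin, some envelope $\eta$, and some $C$ and $a>1$,

$$C^{-1}\eta(|x|)\le g(x)\le C\eta(|x|),\qquad |g(x)-g(0)|\le C|x|,\qquad \int e^{|x|^a}g(x)\,dx<\infty. \tag{5}$$

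Every density supported on a closed ball, and positive and Lipschitz there, is regular. So is every density $q(x)e^{-|x|^\alpha}$ with $\alpha>1$ and $q$ Lipschitz and bounded away from 0 and $\infty$.

Fix an envelope $\eta$ and a point $\rho_0>0$ with $\eta(\rho_0)>0$. On $(0,\rho_0]$ every bounded function is $O(\eta)$. For $\rho\ge\rho_0$ and fixed $n$ and $\lambda$, (4) gives

$$\int_\rho^\infty(s/\rho)^ne^{\lambda(s-\rho)}\eta(s)\,ds\le C_{n,\lambda}\,\eta(\rho). \tag{6}$$

Let $\mathscr B$ be the Banach space of real Borel functions $\gamma$ on $(0,\infty)$ with $|\gamma|\le C\eta$, normed by the least such $C$. Put $M\gamma=\int_0^\infty\gamma(\rho)\rho^{k-1}d\rho$ and $\mathscr B_0=\{\gamma\in\mathscr B:M\gamma=0\}$. Let

$$j_m(z)=z^{1-k/2}J_{m+k/2-1}(z),\qquad T_m\gamma(r)=(2\pi)^{k/2}\int_0^\infty\gamma(\rho)j_m(r\rho)\rho^{k-1}\,d\rho .$$

If $H$ is a spherical harmonic of degree $m$, the Fourier transform of $\gamma(|x|)H(x/|x|)$ at $r\theta$ is $i^mH(\theta)T_m\gamma(r)$ [Stein and Weiss (1971), Chapter IV]. The first lemma lets us move such a component from one degree to another while staying under the envelope.

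LEMMA 1. *Define*

$$L\gamma(\rho)=\int_\rho^\infty\gamma(s)\,ds,\qquad R\gamma(\rho)=\rho^{1-k}\int_0^\rho s^{k-1}\gamma(s)\,ds,\qquad U\gamma=\frac k\rho R\gamma-\gamma,$$

$$D_m\gamma(\rho)=(2m+k-4)\rho^{m-2}\int_\rho^\infty s^{1-m}\gamma(s)\,ds-\gamma(\rho).$$

*Then $L$ and $D_m$, $m\ge3$, are bounded on $\mathscr B$, and $R$ and $U$ are bounded from $\mathscr B_0$ to $\mathscr B$. If $\gamma\in\mathscr B$ and $\gamma(\rho)=O(\rho)$, then $D_2\gamma\in\mathscr B_0$. On these domains, for $r>0$,*

$$T_0L\gamma=\frac{T_1\gamma}{r},\qquad T_1R\gamma=\frac{T_0\gamma}{r},\qquad T_2U\gamma=T_0\gamma,\qquad T_{m-2}D_m\gamma=T_m\gamma. \tag{7}$$

PROOF. Each function is bounded on $(0,\rho_0]$ by inspection. For $\rho\ge\rho_0$ use (6), replacing $\int_0^\rho$ by $-\int_\rho^\infty$ when $\gamma\in\mathscr B_0$. The Bessel recurrences read

$$(z^{n+k-1}j_{n+1})'=z^{n+k-1}j_n,\qquad (z^{-n}j_n)'=-z^{-n}j_{n+1},\qquad j_{n-1}+j_{n+1}=\frac{2n+k-2}{z}\,j_n.$$

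Integrate by parts using the first two; the bounds just obtained make the boundary terms vanish. This gives the first two identities in (7), and also

$$T_2(\rho^{-1}R\gamma)=\frac{T_1(\gamma/\rho)}r,\qquad T_{m-2}\Big(\rho^{m-2}\int_\rho^\infty s^{1-m}\gamma\,ds\Big)=\frac{T_{m-1}(\gamma/\rho)}r.$$

The third recurrence turns these into the other two identities. Finally, $T_0D_2\gamma(0)=T_2\gamma(0)=0$, so $MD_2\gamma=0$. □

The second lemma allows division by a nonreal zero.

LEMMA 2. *Let $\gamma\in\mathscr B$, and write $T_0\gamma(r)=\Psi(r^2)$ with $\Psi$ entire. If $\Psi(w)=0$ and $w\notin\mathbb R$, then $\Psi(|\xi|^2)/(|\xi|^2-w)$ is the Fourier transform of a radial Lipschitz function $y$ with $|y|+|\nabla y|\le C\eta(|x|)$ for $x\neq0$.*

PROOF. The function $\chi(\rho)=j_0(\rho\sqrt w)$ solves $(\rho^{k-1}\chi')'=-w\rho^{k-1}\chi$. It has no zeros on $[0,\infty)$, since $j_0(0)\ne0$ and the zeros of $J_{k/2-1}$ are real. By the usual Bessel asymptotics, $|\chi(\rho)|$ is within constant factors of $(1+\rho)^{(1-k)/2}e^{\rho|\operatorname{Im}\sqrt w|}$, and $|\chi'|\le C|\chi|$.

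Put $Z(t)=\int_t^\infty s^{k-1}\chi(s)\gamma(s)\,ds$. The hypothesis says that $Z(0)=0$, so $Z(t)=O(t^k)$ near 0. Together with (6), this gives $|Z(t)|\le Ct^{k-1}|\chi(t)|\eta(t)$ for all $t>0$. Define

$$y(\rho)=-\chi(\rho)\int_\rho^\infty\frac{Z(t)}{t^{k-1}\chi(t)^2}\,dt.$$

The ratio $|\chi(\rho)/\chi(t)|$ is bounded for $t\ge\rho$, so $|y|\le C\eta$. Also $\rho^{k-1}(y'\chi-y\chi')=Z$, whence $|y'|\le C\eta$. Differentiating this identity shows that $-\Delta y-wy=\gamma(|x|)$ away from the origin. Since $y$ is Lipschitz and $k\ge2$, the equation holds distributionally on all of $\mathbb R^k$. Now take Fourier transforms. □

THEOREM 2. *A distribution with a regular density $g$ on $\mathbb R^k$, $k\ge2$, is determined iff it is a Lee–Yang law. If it is not, then for every $\varepsilon>0$ it has a continuum of pairwise noncongruent twins whose densities satisfy $|f-g|\le\varepsilon g$.*

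PROOF. In view of Theorem 1, assume that $g$ is not Lee–Yang.

We begin with invariants that detect noncongruence. Suppose that two densities within constant factors of $\eta(|x|)$ are related by the isometry $x\mapsto O(x+b)$, with $O$ orthogonal. Then $\eta(|x|)\le C\eta(|x+b|)$ a.e., and so $\eta(|x|)\le C^n\eta(|x+nb|)$ a.e. for all $n$. By (4) this forces $b=0$.

Fix a real orthonormal basis $\{H\}$ of spherical harmonics in $L^2(\omega)$, including the constant 1. For $H$ of degree $m$ set

$$\gamma_H(\rho)=\int g(\rho\theta)H(\theta)\,d\omega(\theta),\qquad v_H=T_m\gamma_H.$$

Then $\gamma_H\in\mathscr B$, and

$$i^mv_H(r)=\int\hat g(r\theta)H(\theta)\,d\omega(\theta),\qquad N_g=\sum_Hv_H^2. \tag{8}$$

The spherical mean of $\hat g$ and the sums $E_m=\sum_{\deg H=m}v_H^2$ are unchanged by orthogonal maps. They are therefore congruence invariants for the densities constructed below. We distinguish three cases.

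*Case 1: $v_H\equiv0$ for every $H$ of positive degree.* Then $\hat g(\xi)=\Psi(|\xi|^2)$, where $\Psi$ is entire, real on the real line and positive on $(-\infty,0]$. By (GO), applied to a coordinate of $\mathbf Y_1$, the function $\Psi$ has a pair of nonreal zeros $w,\bar w$.

Let $P(u)=(u-w)(u-\bar w)$. For small $\delta>0$ the quadratic $2P(u)-\delta u$ is positive on the real line. Completing the square gives

$$2P(u)-\delta u=Q_1(u)^2+Q_2(u)^2,$$

where the $Q_j$ are real polynomials of degree at most 1 whose coefficients stay bounded as $\delta\downarrow0$. With $u=|\xi|^2$, define

$$\hat f_\delta(\xi)=\frac{\Psi(u)}{P(u)}\Big[P(u)-\delta u+i\sqrt{k\delta}\,\big(\xi_1Q_1(u)+\xi_2Q_2(u)\big)\Big].$$

The squared modulus of the bracket has spherical mean

$$(P-\delta u)^2+\delta u(2P-\delta u)=P^2.$$

Hence $N_{f_\delta}=N_g$.

Each of $u/P$, $Q_1/P$ and $Q_2/P$ is a linear combination of $(u-w)^{-1}$ and $(u-\bar w)^{-1}$. Lemma 2 therefore shows that $f_\delta$ is a function with $|f_\delta-g|\le C\sqrt\delta\,g$ a.e. It is real and has integral $\hat f_\delta(0)=1$, so it is a density for small $\delta$. The spherical means $\Psi(u)(1-\delta u/P(u))$ are distinct for distinct $\delta\ge0$, which proves noncongruence.

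In the remaining cases, let $m$ be the least positive degree for which some $v_H\not\equiv0$.

*Case 2: $m\ge3$.* Choose such an $H$ and a basis element $H'$ of degree $m-2$. By minimality $v_{H'}\equiv0$. Put

$$f_t(\rho\theta)=g(\rho\theta)+(\cos t-1)\,\gamma_H(\rho)H(\theta)+\sin t\;D_m\gamma_H(\rho)H'(\theta).$$

By Lemma 1, $|f_t-g|\le C|t|g$, and the pair $(v_H,0)$ has been replaced by $(v_H\cos t,v_H\sin t)$. Thus the total mass and $N$ are preserved, while $E_m$ decreases by $v_H^2\sin^2t$. Small positive values of $t$ give the required twins.

*Case 3: $m\le2$.* Let $H_0=1$, and choose basis elements $H_1,H_2$ of degrees 1 and 2 whose coefficients do not both vanish identically. Write $\gamma_j,v_j$ for the coefficients of $H_j$. By (5), $\gamma_2(\rho)=O(\rho)$. Hence $\zeta=D_2\gamma_2$ lies in $\mathscr B_0$, and $T_0\zeta=v_2$.

Starting from $(\gamma_0,\gamma_1,\zeta)$, solve

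$$\dot\gamma_0=-\ell\zeta,\qquad\dot\gamma_1=R\zeta,\qquad\dot\zeta=\ell\gamma_0-L\gamma_1,\qquad\text{where }\ell=\frac{ML\gamma_1}{M\gamma_0}. \tag{9}$$

The choice of $\ell$ makes $M\dot\zeta=0$. By Lemma 1, (9) defines a smooth vector field on the open subset $\{M\gamma_0\ne0\}$ of $\mathscr B\times\mathscr B\times\mathscr B_0$. Picard's theorem gives a solution for small $|t|$. Set

$$f_t=g+\big(\gamma_0(t)-\gamma_0(0)\big)+\big(\gamma_1(t)-\gamma_1(0)\big)H_1+U\big(\zeta(t)-\zeta(0)\big)H_2.$$

Then $|f_t-g|\le C|t|g$, and $\int f_t=1$ because $M\dot\gamma_0=0$. By (7), the three coefficients of $\hat f_t$ that change satisfy

$$\dot v_0=-\ell v_2,\qquad\dot v_1=v_2/r,\qquad\dot v_2=\ell v_0-v_1/r.$$

This system is skew-symmetric, so $v_0^2+v_1^2+v_2^2$ is constant in $t$. Thus $N_{f_t}=N_g$.

It remains to find an invariant that changes. If $v_2\not\equiv0$ at $t=0$, then $\dot v_1(r)\ne0$ there for some $r$. Hence $E_1(r)$ takes a continuum of values on every neighborhood of $t=0$.

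Otherwise $v_1\not\equiv0$ at $t=0$, and the same argument applies to $E_2$ unless $v_1(r)\equiv\ell rv_0(r)$ with $\ell\ne0$. But the first identity in (8) extends to imaginary arguments, where $\hat g$ is positive. It gives

$$|v_1(iy)|\le v_0(iy)\max|H_1|\quad\text{for all real }y,$$

which rules out $v_1\equiv\ell rv_0$. □

REMARK 1. Some hypothesis is needed in Theorem 2. The uniform distribution on the $k+1$ vertices of a regular simplex is not spherical, yet it is determined. Indeed, (1) confines $F$ to at most $k+1$ equidistant points, and $P(\mathbf X_1=\mathbf X_2)=1/(k+1)$ then forces exactly $k+1$ equal weights.

REMARK 2. Slowly decaying densities can be handled by the unimodular filters familiar from phase retrieval. Suppose that $g>0$ and that $g(x+e_1)/g(x)$ is bounded away from 0 and $\infty$. Then $g$ has a continuum of pairwise noncongruent twins.

To see this, let $Sf(x)=f(x-e_1)-f(x+e_1)$. This operator is bounded in the norm $\sup|f|/g$, so $f_t=e^{tS}g$ is positive for small $|t|$. Since $\hat f_t=e^{2it\sin\xi_1}\hat g$, it is a density and (1) holds. On a small ball about 0, let $\vartheta_t$ be the continuous argument of $\hat f_t$ with $\vartheta_t(0)=0$. The squared $L^2$ distance from $\vartheta_t$ to the linear functions is a congruence invariant. It is a quadratic in $t$ with positive leading coefficient, so each congruence class contains at most two of the $f_t$.

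A nonspherical normal law is covered by neither Theorem 2 nor Remark 2. For it we construct a twin by thickening the tail of one coordinate and compensating exactly in another.

THEOREM 3. *A nonsingular normal distribution on $\mathbb R^k$ is determined iff its covariance matrix is a multiple of the identity. Otherwise it has a nonnormal twin with independent coordinates.*

PROOF. The spherical case follows from Theorem 1. In the other case we may assume that the coordinates are independent and centered, and that the first two have variances $a>b>0$. We replace these two by independent variables $V_1,V_2$ and keep the rest.

*Step 1: a product equation.* Put $p=(a-b)t^2/2$. Say that a real variable $V$ has *profile* $\mu$, a finite signed measure on $[0,2]$, if

$$|Ee^{itV}|^2=e^{-bt^2}\int e^{-px}\,\mu(dx).$$

Then, with $V'$ an independent copy, $V-V'$ has law $\int N(0,2b+(a-b)x)\,\mu(dx)$. Write $\Lambda_\mu(y)=\int(y-x)^{-1/2}\mu(dx)$. For $y>2$ and $s=2b+(a-b)y$,

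$$E\exp\frac{(V-V')^2}{2s}=\Big(\frac s{a-b}\Big)^{1/2}\Lambda_\mu(y).$$

The laws $N(0,a)$ and $N(0,b)$ have profiles $\delta_2$ and $\delta_0$. By uniqueness for moment generating functions, it suffices to find $V_1,V_2$ whose profiles satisfy

$$\Lambda_{\mu_1}(y)\Lambda_{\mu_2}(y)=(y-2)^{-1/2}y^{-1/2},\qquad y>2. \tag{10}$$

Choose a $C^\infty$ probability density $\tau$ with compact support in $(0,1)$. For small $\varepsilon>0$, let $V_2$ have the mixture law obtained from $N(0,b+(a-b)x)$ by giving $x$ the distribution $(\delta_0+\varepsilon\tau)/(1+\varepsilon)$. It has positive excess kurtosis, so it is not normal. Its profile is

$$\mu_2=(1+\varepsilon)^{-2}(\delta_0+\varepsilon\tau_\varepsilon),\qquad\tau_\varepsilon=2\tau+\varepsilon\,\tau*\tau.$$

With $\Theta=\Lambda_{\tau_\varepsilon}$, equation (10) becomes

$$(y-2)^{1/2}\Lambda_{\mu_1}(y)=K(y):=\frac{(1+\varepsilon)^2}{1+\varepsilon\sqrt y\,\Theta(y)}. \tag{11}$$

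*Step 2: solving for $\mu_1$.* Use principal square roots on the closed upper half-plane. There $\sqrt y\,\Theta(y)$ is continuous, is bounded uniformly for $|\varepsilon|\le1$, and tends to $2+\varepsilon$ at infinity. So for small $|\varepsilon|$, the function $K$ is bounded and continuous, holomorphic in the interior, and has $K(\infty)=1$. It is real for $y\le0$ and for $y\ge2$. For $0<y<2$,

$$\operatorname{Im}K(y)=\varepsilon\sqrt{y(2-y)}\;h_\varepsilon(y),\qquad h_\varepsilon(y)=\frac{(1+\varepsilon)^2\int_y^2(x-y)^{-1/2}\tau_\varepsilon(x)\,dx}{\sqrt{2-y}\;|1+\varepsilon\sqrt y\,\Theta(y)|^2}.$$

The function $h_\varepsilon(y)$ is jointly $C^\infty$ for small $|\varepsilon|$ and $y\in[0,2]$. Indeed, $\Theta$ is smooth on the real line, $\operatorname{Re}\Theta$ vanishes near $y=0$, and the numerator vanishes near $y=2$. Also $h_0(0)>0$. By Abel's inversion formula,

$$n_\varepsilon(x)=\frac1\pi\frac d{dx}\Big[x\int_0^1\Big(\frac z{1-z}\Big)^{1/2}h_\varepsilon(xz)\,dz\Big],\qquad0\le x\le2,$$

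satisfies $\int_0^y(y-x)^{-1/2}n_\varepsilon(x)\,dx=\sqrt y\,h_\varepsilon(y)$. It is jointly smooth, and $n_0(0)=h_0(0)/2>0$.

It follows that $K-\varepsilon(y-2)^{1/2}\Lambda_{n_\varepsilon}$ is bounded and holomorphic in the upper half-plane, with continuous real boundary values. By reflection and Liouville's theorem it equals its value at infinity, $c_\varepsilon=1-\varepsilon\int_0^2n_\varepsilon$. Thus

$$\mu_1=c_\varepsilon\delta_2+\varepsilon n_\varepsilon(x)\,dx$$

solves (11) and has total mass 1.

*Step 3: factoring $\mu_1$.* We seek real $\alpha,\beta\in C^1[0,1]$, extended by zero, such that

$$2\sqrt{c_\varepsilon}\,\alpha(x-1)+\varepsilon(\alpha*\alpha)(x)+(\beta*\beta)'(x)=n_\varepsilon(x),\qquad x\in(0,1)\cup(1,2). \tag{12}$$

Let $\beta'$ denote the classical derivative on $[0,1]$. On that interval,

$$(\beta*\beta)'=\beta(0)\beta+\beta'*\beta,\qquad(\beta*\beta)''=2\beta(0)\beta'+\beta'*\beta'.$$

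Reflection gives analogous formulas on $[1,2]$. Hence the difference of the two sides of (12) is a smooth map of $(\alpha,\beta,\varepsilon)$ into $C^1[0,1]\times C^1[1,2]$.

At $\varepsilon=0$ the equation on $[0,1]$ says that $(\beta(0)\delta_0+\beta')^{*2}=n_0(0)\delta_0+n_0'$ there. It is solved by

$$\beta(0)\delta_0+\beta'=\sqrt{n_0(0)}\sum_{j\ge0}\binom{1/2}{j}\Big(\frac{n_0'}{n_0(0)}\Big)^{*j}.$$

The terms with $j\ge1$ converge uniformly, since $|q^{*j}|\le\|q\|_\infty^j/(j-1)!$ on $[0,1]$ for any continuous $q$. The equation on $[1,2]$ then defines $\alpha$.

At this solution the derivative with respect to $(\alpha,\beta)$ is block triangular. Its diagonal blocks are

$$\tilde\beta\mapsto2\big(\beta(0)\tilde\beta+\beta'*\tilde\beta\big)\quad\text{on }[0,1],\qquad\tilde\alpha\mapsto2\tilde\alpha(\cdot-1)\quad\text{on }[1,2].$$

The second is clearly invertible. The first is a Volterra operator of the second kind with $\beta(0)>0$. It is invertible on $C^1[0,1]$ because its resolvent kernel is continuous, and convolution with a continuous kernel preserves $C^1[0,1]$. The implicit function theorem now solves (12) for small $\varepsilon$, with $\alpha$ and $\beta$ uniformly bounded.

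*Step 4: positivity.* Let $\nu_x$ be the $N(0,b+(a-b)x)$ density, let $d=\sqrt{\varepsilon(a-b)/2}$, and put

$$f(z)=\sqrt{c_\varepsilon}\,\nu_1(z)+\varepsilon\int_0^1\alpha(x)\nu_x(z)\,dx-d\int_0^1\beta(x)\nu_x'(z)\,dx.$$

There are $C,c>0$ such that $\nu_x(z)\le C\nu_1(z)e^{-c(1-x)z^2}$ for $0\le x\le1$. Moreover, $|\nu_x'(z)|\le|z|\nu_x(z)/b$, and $|z|\int_0^1e^{-c(1-x)z^2}dx$ is bounded in $z$. Therefore $f=(1+O(\sqrt\varepsilon))\nu_1$ uniformly, and $f>0$ for small $\varepsilon$.

Its Fourier transform is $e^{-bt^2/2}\big(A(p)+i\,d\,tB(p)\big)$, where

$$A(p)=\sqrt{c_\varepsilon}\,e^{-p}+\varepsilon\int_0^1e^{-px}\alpha(x)\,dx,\qquad B(p)=\int_0^1e^{-px}\beta(x)\,dx.$$

The function $\beta*\beta$ is Lipschitz and vanishes at 0 and 2. Taking Laplace transforms in (12) thus gives

$$A(p)^2+\varepsilon pB(p)^2=\int e^{-px}\mu_1(dx).$$

At $p=0$ this shows that $\int f=1$. Since $d^2t^2=\varepsilon p$, a variable $V_1$ with density $f$ has profile $\mu_1$, and (10) holds. □

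REMARK 3. These results do not classify all distributions. They leave open, for instance, the uniform distribution on a nonspherical ellipsoid. They also leave a gap for tails that are lighter than every exponential but fail the last condition in (5).

**3. Application.** The uniform distributions on a sphere and on a ball, and the Pearson type II densities proportional to $(1-|x|^2)^s$ on the unit ball, $s>-1$, have Bessel characteristic functions of the form (2). The class (2) is closed under products. Hence these laws, the spherical normal laws and all their convolutions are determined. By Remark 2, no multivariate $t$ density is. Both behaviors occur within the power exponential family.

COROLLARY 1. *For $k\ge2$ and $\alpha>0$, the density proportional to $e^{-|x|^\alpha}$ on $\mathbb R^k$ is determined iff $\alpha$ is an even integer.*

PROOF. Remark 2 covers $\alpha\le1$. For $\alpha>1$ the density is regular, so we need only decide whether its radial characteristic function $\psi$ has the form (2). We follow Pólya's (1923) treatment of the case $k=1$.

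If $\alpha=2m$ with $m$ an integer, termwise integration gives

$$\psi(r)=C\sum_{n\ge0}q(n)\frac{(-r^2/4)^n}{n!},\qquad q(s)=\frac{\Gamma((s+k/2)/m)}{\Gamma(s+k/2)}.$$

By Gauss's multiplication formula, $q$ is a real entire function of genus at most 1 with only negative zeros. For such $q$, Laguerre's theorem says that $\sum q(n)z^n/n!$ has only negative zeros [Titchmarsh (1939), Chapter VIII]. So the zeros of $\psi$ are real, and (GO) gives (2).

Suppose that $\alpha$ is not even. Near 0, $e^{-|x|^\alpha}$ equals $1-|x|^\alpha$ plus a remainder whose derivatives of order $j$ are $O(|x|^{2\alpha-j})$. Elsewhere it is smooth and rapidly decreasing. By a dyadic decomposition, the remainder contributes $O(r^{-k-2\alpha})$ to $\psi$. Away from the origin, the Fourier transform of $|x|^\alpha$ is

$$2^{k+\alpha}\pi^{k/2}\,\frac{\Gamma((k+\alpha)/2)}{\Gamma(-\alpha/2)}\,|\xi|^{-k-\alpha}.$$

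Hence $\psi(r)\sim Cr^{-k-\alpha}$ with $C\ne0$, and $\psi$ has finitely many real zeros. A function (2) with finitely many zeros is a polynomial times $e^{-cr^2}$, and cannot have this asymptotic form. □

Consider now testing that $F$ is congruent to a given $G$ with a density. The distances $|\mathbf X_{2i-1}-\mathbf X_{2i}|$ are iid, and under the hypothesis they have a known continuous law. The one-sample Kolmogorov–Smirnov test applied to them is exactly distribution-free and needs no estimate of location or orientation. If $G$ is Lee–Yang, it is consistent against every alternative. For example, to test $N(\mu,\sigma^2I)$ with $\sigma$ known, one compares $|\mathbf X_{2i-1}-\mathbf X_{2i}|^2/(2\sigma^2)$ with $\chi^2_k$. If $G$ is regular but not Lee–Yang, or is a nonsingular nonspherical normal law, there are alternatives against which every test based on these distances has power equal to its size, at every sample size.

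The same distinction governs the simulation problem that motivated Maa, Pearl and Bartoszyński (1996), in which a model $F$ is tuned until its distance laws match those of a target $G$. For a Lee–Yang target, (1) already forces $F$ to be a translate of $G$. The entire between-sample comparison can then be replaced by the single equation

$$E|\mathbf X_1-\mathbf Y_1|^2=E|\mathbf Y_1-\mathbf Y_2|^2,$$

whose two sides differ by the squared length of the translation. For every other regular target, a continuum of different shapes, arbitrarily close to $G$, fit the within-sample law exactly.
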